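# PLACING ARBITRARILY MANY STATIONARY MONITORS: UNIFORM OPTIMALITY GAPS AND AN ETH-TIGHT APPROXIMATION SCHEME FOR RECTILINEAR DETECTION IN A BOUNDED AREA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romich, Lan, and Smith ask where to put $k$ monitors in a rectangle so that an adversary who sees them is least likely to cross undetected, when detection decays with rectilinear distance. Their discretization bounds grow linearly in $k$. We give a mixed-integer linear relaxation with no big-M constants and one integer variable per cell of side $h$. For a fixed detection law, its gap in log-evasion probability is $O(h\log^4(1/h))$ per arc, whatever the number of monitors and the network. Now suppose that the sides of the rectangle are bounded multiples of the detection radius, and that the probability of evading one monitor on one arc is bounded away from zero. Then $k+O(1)$ visible monitors, placed in polynomial time, do as well as $k$ hidden ones. Moreover, if $p^*$ is the optimal evasion probability, exactly $k$ monitors achieving $e^{\epsilon}(p^*)^{1-\epsilon}$ can be placed in time $2^{\epsilon^{-2/3}\mathrm{polylog}(1/\epsilon)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), the exponent $2/3$ cannot be lowered.

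**Keywords:** shortest path network interdiction, sensor placement, discrepancy, approximation schemes

## 1. Introduction.

A defender who installs monitors in a port must expect an intruder to learn their positions and take the least observed route. Romich, Lan, and Smith [19] model this situation as a nonconvex leader-follower problem. They give a convergent algorithm and two discretizations, and solve instances with up to four monitors. The error bounds that they derive add up one term per monitor. They identify big-M constants as an obstacle and ask for a better relaxation. We study how the difficulty of their problem depends on the number of monitors and on the required accuracy.

The problem is a geometric form of shortest path interdiction [11]. That problem is strongly NP-hard on directed planar graphs [16], and on general graphs it has no constant-factor approximation under the Unique Games Conjecture [13]. Related sensor placement models have been treated by heuristics [1] and by methods that reach stationary points [12]. Washburn and Wood [21] study a simultaneous game, in which the defender's choice is random and hidden.

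Two standard tools convert a fractional placement into a real one. Shapley–Folkman estimates [2] give an error that grows with the number of constraints, and independent rounding gives one that grows like $\sqrt k$. Discrepancy theory does better, and the work closest to our method applies it to kernel density estimates [6, 18, 20]. For example, Tai [20] obtains bounded discrepancy for the Gaussian kernel in fixed dimension. An error of that size equals the effect of a constant number of monitors. We need an error that tends to zero with the cell size, for a kernel that is not differentiable.

We obtain the following results for the model of [19].

1. We give a relaxation whose gap per arc is nearly linear in the cell size and independent of $k$ (Theorem 4.1). On grids finer than the detection radius, the loss from restricting monitors to midcolumns or to arc midpoints is also bounded independently of $k$ (Corollary 4.2).
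2. Let $A$ be the number of squares, of side equal to the detection radius, that cover the area. Let $\delta$ be the least probability of evading a monitor on an arc. Hiding the monitors is worth at most $O(A/\delta)$ additional monitors (Theorem 4.3). This bound also holds for Euclidean detection.
3. For bounded $A$ and $1/\delta$, we approximate the optimal log-evasion probability with exactly $k$ monitors in time $2^{O(\epsilon^{-2/3}\log^9(2/\epsilon))}$ times a polynomial (Theorem 5.1). Under ETH the exponent $2/3$ is optimal (Theorem 6.3). For unbounded $A$ there is no approximation scheme unless P = NP (Theorem 6.4).

Section 2 states the model and the relaxation, and § 3 develops the rounding algorithm. We derive optimality gaps in § 4, the approximation scheme in § 5, and lower bounds in § 6. Section 7 concludes.

## 2. Continuous-Space Formulation.

We recall the model in § 2.1 and relax it in § 2.2.

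**2.1. Preliminaries.** We use formulation (2.1) of [19]. An $L\times H$ rectangle carries $n_c$ evenly spaced columns and $n_r$ evenly spaced rows of nodes. An arc joins each node to every node of the next column. A *route* goes from the first column to the last, and so has $\ell=n_c-1$ arcs. Arc $e$ has midpoint $c_e$ and arc factor $v_e\in(0,1]$.

A *placement* $X$ is a multiset of $k$ points of the rectangle. Given a radius $R$ and $\delta\in(0,1)$, define
$$\varphi(t)=-\ln\min\{1,\ \delta+(1-\delta)t/R\},\qquad F_X(c)=\sum_{x\in X}\varphi(\|x-c\|_1).$$
We call $F_X$ the *field* of $X$. The *exposure* of route $P$ is
$$E_P(X)=\sum_{e\in P}\big(F_X(c_e)-\ln v_e\big),$$
and its evasion probability is $e^{-E_P(X)}$. Let $E(X)=\min_P E_P(X)$, $E^*=\max_X E(X)$, and $p^*(k)=e^{-E^*}$. A placement of $k$ monitors is *$\epsilon$-optimal* if
$$E(X)\ge(1-\epsilon)E^*-\epsilon .$$
For hidden monitors, let $p^{\rm hid}(k)$ be the infimum of $\max_P\mathbb E\,e^{-E_P(X)}$ over finitely supported distributions of placements. Clearly $p^{\rm hid}(k)\le p^*(k)$.

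The function $\varphi$ is convex and nonincreasing, vanishes beyond $R$, and has Lipschitz constant $\lambda=(1-\delta)/(\delta R)$. Put $A=\lceil L/R\rceil\lceil H/R\rceil$. Cut the area into $4A$ rectangles with sides at most $R/2$, and call the monitors at their centers a *blanket*. A blanket has field at least $\varphi(R/2)\ge(1-\delta)/2$ throughout the area. Hence
$$E^*\ge \frac{\ell(1-\delta)k}{16A}\qquad\text{if }k\ge4A. \tag{2.1}$$

All data are rational, $k$ may be given in binary, and placements are listed with multiplicities. Our algorithms compute logarithms to polynomially many bits, and the constants below absorb the resulting errors. We write $\log$ for $\log_2$.

**2.2. Cell-Count Formulation.** For $0<h\le R$, cut the rectangle into $\lceil L/h\rceil\times\lceil H/h\rceil$ equal closed cells. Draw horizontal and vertical lines through all arc midpoints. These lines cut each cell $Q$ into subrectangles, whose corners form a set $S_Q$. Consider
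$$\begin{aligned}
Z_h=\max\ \ &z\\
\text{s.t. }\ &y_u=0\ \text{ for $u$ in the first column},\qquad z\le y_u\ \text{ for $u$ in the last column},\\
&y_{u'}\le y_u-\ln v_e+\sum_Q\sum_{p\in S_Q}\mu_{Qp}\,\varphi(\|p-c_e\|_1)\qquad\forall e=(u,u'),\\
&\sum_{p\in S_Q}\mu_{Qp}=n_Q\ \ \forall Q,\qquad \sum_Q n_Q=k,\qquad \mu\ge0,\qquad n_Q\in\mathbb Z\ \ \forall Q.
\end{aligned}\tag{2.2}$$
Only the cell counts $n_Q$ are integer variables. Let $Z_{\rm LP}$ be the value of the linear relaxation of (2.2) with $h=R$.

**Lemma 2.1.** *We have $E^*\le Z_h$ and $e^{-Z_{\rm LP}}\le p^{\rm hid}(k)$.*

*Proof.* On a subrectangle, each $\|\cdot-c_e\|_1$ is affine, so $\varphi(\|\cdot-c_e\|_1)$ is convex. Replace a monitor by a distribution on the corners of its subrectangle that has the same mean. The field does not decrease at any midpoint, and the cell counts remain integers. Taking $y$ to be the shortest path distances proves the first claim.

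For a random placement, Jensen's inequality gives $\mathbb E\,e^{-E_P(X)}\ge e^{-\mathbb E E_P(X)}$. Averaging the vectors $\mu$ just constructed gives a solution of the linear relaxation with value at least $\min_P\mathbb E E_P(X)$. ■

## 3. Rounding Algorithm.

A *fractional placement of width $h$* is a finite set of items $i$, with locations $p_i$ and weights $\mu_i\ge0$, partitioned into groups. Each group has integer total weight and lies in an axis-parallel square of side $h$. A *rounding* chooses $x_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ and preserves every group total. We write $\sigma_i=x_i-\mu_i$.

We treat rectilinear distances in § 3.1 and other norms in § 3.2. First we record the argument of Beck and Fiala [5] in the form that we need.

**Lemma 3.1.** *Suppose that a family of sets $S$ of items has weights $w_S>0$ with $\sum_{S\ni i}1/w_S\le1/2$ for every $i$. A rounding with $|\sum_{i\in S}\sigma_i|\le w_S$ for every $S$ can be found in polynomial time.*

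*Proof.* Start at $x=\mu$, and freeze each coordinate when it becomes an integer. Suppose that $n>0$ coordinates are unfrozen. Each group has either none or at least two of them, so at most $n/2$ groups have any. Call $S$ large if it has more than $w_S$ unfrozen coordinates. By the hypothesis, fewer than $n/2$ sets are large.

Thus fewer than $n$ equations preserve the totals of all groups and large sets. Move to a vertex of the polytope defined by these equations, the frozen values, and $\lfloor\mu_i\rfloor\le x_i\le\lceil\mu_i\rceil$. At least one more coordinate freezes. The total of $S$ is exact while $S$ is large, and afterwards it changes by at most $w_S$. ■

**3.1. Rectilinear Distances.** The next theorem says that rounding all the monitors costs no more than moving polylogarithmically many of them by $h$. Its proof applies Beck's dyadic decomposition [4] to the derivative of the field at every scale.

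**Theorem 3.2.** *There is an absolute constant $C_0$ such that every fractional placement of width $h\le R$ has a rounding, computable in polynomial time, with*
$$\Big|\sum_i\sigma_i\,\varphi(\|p_i-c\|_1)\Big|\le\Gamma(h):=C_0\,\lambda h\log^4(2R/h)\qquad\forall c\in\mathbb R^2.$$

*Proof.* We have $\varphi(t)=\int(\rho-t)_+\,d\nu(\rho)$ for a measure $\nu$ on $(0,R]$ of mass at most $\lambda$. It therefore suffices to obtain the bound $O(hm^4)$, where $m=\log(2R/h)$, simultaneously for all functions
$$f(p)=(\rho-\|p-c\|_1)_+,\qquad 0<\rho\le R.$$

Give each group an anchor $o\in h\mathbb Z^2$ such that its locations lie in $o+[0,2h)^2$. Collect the groups into blocks, according to which square of an $R$-grid contains the anchor. Each block lies in a square of side $3R$, and $f$ is nonzero on $O(1)$ blocks. We round blocks separately, and so may assume that there is only one.

Put $h_j=2^{-j}h$. Expand each location in binary:
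$$p_i=o+\sum_{j\ge0}h_jt_{ij},\quad t_{ij}\in\{0,1\}^2,\qquad q_{ij}=o+\sum_{l<j}h_lt_{il}\in h_j\mathbb Z^2 .$$
Choose the least $J$ such that $2^J$ is at least the number of items. Replacing every $p_i$ by $q_{iJ}$ changes $\sum_i\sigma_if(p_i)$ by at most $4h$. The anchors contribute nothing, because group totals are preserved. Hence
$$\sum_i\sigma_if(p_i)=\sum_{j<J}\ \sum_{t\in\{0,1\}^2}\ \sum_{i:\,t_{ij}=t}\sigma_i\big(f(q_{ij}+h_jt)-f(q_{ij})\big)+O(h). \tag{3.1}$$

Consider the four linear forms $x$, $y$, $x+y$, and $x-y$. At the points $q_{ij}/h_j$, each takes integer values in a range of length $O(2^{m+j})$. Subdivide each range dyadically. For every $j<J$, every $t$, every pair of forms, and every pair of dyadic intervals, take the set of items with $t_{ij}=t$ whose two values lie in those intervals.

An item belongs to $O((m+j)^2)$ sets of level $j$. Thus only polynomially many sets are nonempty, and Lemma 3.1 applies with $w_S=O((j+1)^2(m+j)^2)$.

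A half-line meets a range in $O(m+j)$ disjoint dyadic intervals. Consequently,
$$\Big|\sum_{i:\ t_{ij}=t,\ q_{ij}\in T}\sigma_i\Big|=O\big((j+1)^2(m+j)^4\big) \tag{3.2}$$
whenever $T$ is an intersection of at most two half-planes defined by our forms. The same holds if $T$ is a triangle with such sides. Indeed, its three complementary half-planes have no common point, so inclusion–exclusion reduces it to the preceding case.

The function $f$ is affine on four such triangles $T$ and vanishes outside them. By continuity in $(c,\rho)$, we may assume that no segment from $q_{ij}$ to $q_{i,j+1}$ runs along a side of one of them. For these segments,
$$f(q+h_jt)-f(q)=h_j\int_0^1\sum_T\alpha_{T,t}\,\mathbf 1[q\in T-sh_jt]\,ds,\qquad|\alpha_{T,t}|\le2 .$$
By (3.2), the absolute value of (3.1) is
$$O\Big(h+\sum_j2^{-j}h\,(j+1)^2(m+j)^4\Big)=O(hm^4).\qquad ■$$

**3.2. Other Norms.** Curved level sets give a slower rate, which is still independent of $k$. We use Banaszczyk's theorem [3]: vectors of Euclidean norm at most $1/5$ have a signed sum in any convex body of standard Gaussian measure at least $1/2$.

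**Theorem 3.3.** *Let $\|\cdot\|$ be a norm with $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. Every fractional placement of width $h\le R$ has a rounding with*
$$\Big|\sum_i\sigma_i\,\varphi(\|p_i-c\|)\Big|=O\big(\lambda\sqrt{hR}\,\log(2R/h)\big)\qquad\forall c\in\mathbb R^2 .$$

*Proof.* The reduction to (3.1) is unchanged, with $f(p)=(\rho-\|p-c\|)_+$. Fix $j$ and $t$. The points $q_{ij}$ lie in an $M\times M$ array in $h_j\mathbb Z^2$, where $M=\Theta(R/h_j)$ is a power of two. On this array put $g(q)=(f(q+h_jt)-f(q))/h_j$, so that $|g|\le2$.

We claim that the sum of $|g(q)-g(q')|$ over adjacent points is $O(M)$. The function $f$ is the difference of the convex Lipschitz functions $\max\{\rho,\|p-c\|\}$ and $\|p-c\|$. Let $u$ be either one, and put $D_du(z)=u(z+d)-2u(z)+u(z-d)\ge0$. With $z=q+(a+b)/2$,
$$u(q+a+b)-u(q+a)-u(q+b)+u(q)=D_{(a+b)/2}u(z)-D_{(a-b)/2}u(z).$$
Take $a=h_jt$ and $b=q'-q$. The relevant points of $(h_j/2)\mathbb Z^2$ form $O(M)$ progressions with step $d$. Along each one, $D_du$ telescopes to $O(h_j)$. The claim follows.

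Write $g=\sum_Qa_Q\mathbf 1_Q$ over the dyadic subsquares of the array. Here $a_Q$ is the mean of $g$ on $Q$, minus its mean on the parent of $Q$ if there is one. By the discrete Poincaré inequality, $|a_Q|$ is at most a constant times the variation of $g$ on the parent, divided by the parent's side. Thus $\sum|a_Q|=O(M)$. Since $|a_Q|\le4$, we obtain $\|a\|_2=O(\sqrt M)$.

Let $w_j=(j+1)\sqrt{m+j}$. Give item $i$ a vector $\Phi_i$ whose coordinate $(j,t,Q)$ is $\mathbf 1[t_{ij}=t,\ q_{ij}\in Q]/w_j$. Then $\|\Phi_i\|_2=O(1)$. The triple sum in (3.1) equals $\langle\alpha_f,\sum_i\sigma_i\Phi_i\rangle$, where $\alpha_f$ has coordinates $h_jw_ja_Q$. Define $\|z\|_*=\sup_f|\langle\alpha_f,z\rangle|$.

For fixed $(j,t)$, the vector $a$ vanishes unless $(c,\rho)$ lies in a box of side $O(R)$, and it has Lipschitz constant $M^{O(1)}/R$ in these parameters. Take a net with $M^{O(1)}$ points. For a standard Gaussian vector $G$, it gives $\mathbb E\sup_f|\langle a,G\rangle|=O(\sqrt{M\log 2M})$. Therefore
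$$\mathbb E\|G\|_*=O\Big(\sum_j\sqrt{h_jR}\,(j+1)(m+j)\Big)=O(m\sqrt{hR}).$$
By Markov's inequality and Banaszczyk's theorem, any collection of differences $\Phi_i-\Phi_{i'}$ has a signed sum of seminorm $O(m\sqrt{hR})$.

We finish by rounding one bit at a time, as in [15]. By approximation, assume that the weights are multiples of $2^{-b}$. Within each group, pair the items whose weights are odd multiples. Transfer $2^{-b}$ within each pair, in the direction given by the signs. This removes the last bit at a cost of $O(2^{-b}m\sqrt{hR})$. Summing over $b$ completes the proof. ■

## 4. Optimality Gaps.

We now apply the rounding to (2.2), to the restrictions studied in [19], and to hidden monitors.

**Theorem 4.1.** *For every instance and every $0<h\le R$,*
$$Z_h-\ell\,\Gamma(h)\le E^*\le Z_h .$$
*Any feasible solution of (2.2) with value $z$ can be converted in polynomial time into a placement $X$ of exactly $k$ monitors with $E(X)\ge z-\ell\,\Gamma(h)$.*

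*Proof.* The upper bound is Lemma 2.1. A feasible $\mu$ is a fractional placement of width $h$, with one group per cell. Round it by Theorem 3.2. Each of the $\ell$ arcs of a route loses at most $\Gamma(h)$. ■

Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time [14]. Thus, for fixed $A$, $\delta$, and $\eta>0$, the error $\eta\ell$ is attainable in polynomial time, even with $k$ in binary.

A *midcolumn* is a vertical line through arc midpoints. Romich, Lan, and Smith observed that restricting monitors to midcolumns loses little. The next result bounds this loss for any number of monitors.

**Corollary 4.2.** *Let $\Delta=L/\ell$ and $h=\max\{\Delta,\ H/(2n_r-2)\}$. If $\Delta\le R$, restricting monitors to midcolumns lowers $E^*$ by at most $C_0\lambda L\log^4(2R/\Delta)$. If $h\le R$, restricting them to arc midpoints lowers $E^*$ by at most $\ell\,\Gamma(h)$.*

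*Proof.* Project an optimal placement onto the bounding box of the midpoints. No distance to a midpoint increases. Split each monitor, preserving its mean, between the two adjacent midcolumns or among the four surrounding midpoints. As in Lemma 2.1, no arc loses exposure. Apply Theorem 3.2 with one group per monitor. ■

**Theorem 4.3.** *There is an absolute constant $C$ such that every instance satisfies*
$$p^*\big(k+\lceil CA/\delta\rceil\big)\le p^{\rm hid}(k)\le p^*(k).$$
*A placement of $k+\lceil CA/\delta\rceil$ monitors with evasion probability at most $p^{\rm hid}(k)$ can be found in time polynomial in $A$ and the input size. The inequalities also hold for every norm allowed in Theorem 3.3.*

*Proof.* Solve the linear relaxation with $h=R$. In each of its $A$ cells, raise one weight by less than one to make the total an integer. Round by Theorem 3.2, which lowers the field by at most $C_0(1-\delta)/\delta$. Now add $\lceil2C_0/\delta\rceil+1$ blankets. Every route then has exposure at least $Z_{\rm LP}$, and Lemma 2.1 applies.

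For another norm, start from the expected counting measure of a random placement, and use Theorem 3.3 and Jensen's inequality. The blanket bound still holds because $\|\cdot\|\le\|\cdot\|_1$. ■

Some dependence on the area is necessary. Let all arc factors be one, and let the rows be $3R$ apart. Then $p^{\rm hid}(1)<1$, whereas fewer than $n_r$ visible monitors leave some horizontal route unobserved.

## 5. Approximation Scheme.

Few monitors can be enumerated, and many monitors permit coarse cells. The two methods meet at $k=\epsilon^{-2/3}$.

**Theorem 5.1.** *Fix upper bounds on $A$ and $1/\delta$. For $0<\epsilon<1$, an $\epsilon$-optimal placement of exactly $k$ monitors can be found deterministically in time $2^{O(\epsilon^{-2/3}\log^9(2/\epsilon))}$ times a polynomial in the input size.*

*Proof.* Constants may depend on the fixed bounds. Let $c$ be sufficiently small and $C$ sufficiently large. Moving every monitor to a grid of spacing $s$ costs at most $2\ell k\lambda s$. We use the first case that applies.

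*Case 1: $k<4A$.* Enumerate all placements on a grid of spacing $c\epsilon R/\ell$. There are $(2\ell/\epsilon)^{O(1)}$ of them, and the loss is at most $\epsilon$.

*Case 2: $k\le\epsilon^{-2/3}$.* Enumerate all placements on a grid of spacing $c\epsilon R$. There are $(2/\epsilon)^{O(k)}$ of them, and by (2.1) the loss is at most $\epsilon E^*$.

*Case 3: $k\le C/\epsilon$.* Take a rational $h$ within a factor of two of $cR\epsilon^{1/3}/\log^4(2/\epsilon)$. Since $\epsilon k\ge\epsilon^{1/3}$, (2.1) gives
$$\ell\,\Gamma(h)\le\frac{\ell(1-\delta)\epsilon^{1/3}}{16A}\le\epsilon E^* .$$
There are $d=O(\epsilon^{-2/3}\log^8(2/\epsilon))$ cells. Solve (2.2) by solving a linear program for each of at most $(k+1)^d$ vectors of counts. Then apply Theorem 4.1.

*Case 4: $k>C/\epsilon$.* Solve the linear relaxation with $h=R$. Scale the weights in each cell so that its total is rounded down, and apply Theorem 3.2. Put the remaining monitors anywhere. The loss is at most $\ell(A+C_0)\lambda R$, which is at most $\epsilon E^*$ by (2.1). ■

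## 6. Complexity Results.

We build two gadgets in § 6.1 and use them in § 6.2 to show that the exponent $2/3$ is optimal. We treat unbounded areas in § 6.3.

**6.1. Writing and Reading Bits.** Fix $\delta$, set $R=1$, and take the rectangle $[-2,2]^2$. Cut it into $n\times n$ square *windows* of side $w=4/n$, where $n$ is a large multiple of four. A column of windows is a *strip*. Write $\langle F\rangle_W$ for the mean of $F$ on window $W$.

We shall store $\Theta(n^2)$ bits in monitors whose ranges all overlap. The first lemma writes a bit with almost no effect on window means. It adapts the switching components of discrete tomography [9].

**Lemma 6.1.** *There are absolute constants $\kappa$ and $C_1$, and multisets $P^+,P^-$ of $\kappa$ integer points in $(-C_1/4,C_1/4)^2$, with the following properties. Some point $p_0$ occurs once in $P^+$ and not in $P^-$. If $r=w/C_1$ and $z$ is a window center, the fields of $z+rP^+$ and $z+rP^-$ have means that differ by $O(r^4)$ on every window.*

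*Proof.* Let $T_e$ be translation by $re$. Put $D=\prod_e(I-T_e)^4$, where $e$ ranges over $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$. Expand $(I-T_{(1,0)})D$ as an integer combination of translations. The coefficients sum to zero, and the coefficient at an extreme point of the support is $\pm1$. Change the overall sign if needed, and let $P^+$ and $P^-$ be the positive and negative parts.

Let $f(p)=\varphi(\|p\|_1)$. This function is smooth except on eight segments in the four directions $e$. Their endpoints are the five points $(0,0)$, $(\pm1,0)$, and $(0,\pm1)$.

Suppose that $p$ is farther than $C_2r$ from these points, for a large absolute constant $C_2$. The square of radius $17r$ around $p$ then meets at most one segment and contains no endpoint. In this square, $f$ has a bounded fourth derivative along all lines parallel to that segment. One factor of $D$ therefore gives $Df(p)=O(r^4)$.

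Thus $Df$ is, up to $O(r^4)$, a sum of five functions supported within $C_2r$ of the five points. Applying $I-T_{(1,0)}$ gives each of them integral zero. After translation by $z$, the five points are window centers. For large $C_1$, each of the five functions is then supported in a single window. ■

The second lemma reads a bit through the top corner of a monitor's range. Put $g(x,y)=\big((1-4x^2)_+(1-4y^2)_+\big)^5$.

**Lemma 6.2.** *There is a constant $c_1=c_1(\delta)>0$ with the following property. Let $z\in[-\frac1{20},\frac1{20}]^2$ be a window center, let $W_z$ be the window centered at $z+(0,1)$, and let $\theta$ be $g$ or $g(1-g)$. There is a function $\omega$ on $W_z$ with $|\omega|\le1$, Lipschitz constant $O(1/r)$, and integral zero on every vertical line, such that*
$$0\le\frac{\langle\omega F_X\rangle_{W_z}}{c_1r}-\sum_{p\in X}\theta\Big(\frac{p-z}r-p_0\Big)\le\frac{r\,k_z}{\delta^2} \tag{6.1}$$
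*whenever no monitor lies above height $1/2$. Here $k_z$ counts the monitors in the interior of the strip of $z$.*

*Proof.* In the upper half-plane, $f(x,y)=\varphi(|x|+y)$. The operator $\partial_y^2-\partial_x^2$ annihilates $f$, as a distribution, on each side of the line $x=0$. Across that line, $\partial_xf$ jumps by $2\varphi'(y)$. Put $\mathcal D=(\partial_y^2-\partial_x^2)\partial_y$. For a $C^4$ function $\zeta$ with compact support in $y>0$, we obtain
$$\int f\,\mathcal D\zeta=-2\int_0^1\varphi'(y)\,\partial_y\zeta(0,y)\,dy=2(1-\delta)\,\zeta(0,1)+2\int_0^1\varphi''(y)\,\zeta(0,y)\,dy. \tag{6.2}$$

Let $\chi(c)=\theta\big((c-z-(0,1))/r-p_0\big)$ and
$$\omega=\frac{c_1rw^2}{2(1-\delta)}\,\mathcal D\chi .$$
For small $c_1$ we have $|\omega|\le1$. The Lipschitz bound follows by scaling, and the factor $\partial_y$ makes vertical integrals vanish.

For each monitor $p$, apply (6.2) to $\zeta=\chi(\cdot+p)$ and divide by $2(1-\delta)$. The first term becomes the summand in (6.1). The second lies in $[0,r/\delta^2]$, and it vanishes unless $p$ is interior to the strip of $z$. ■

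**6.2. Optimality of the Exponent.** ETH asserts that, for some $a>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{aN})$. We use the following consequence of sparsification [10], Dinur's PCP of quasilinear length [7], and the bounded-occurrence reduction [17]. There are constants $\beta>0$ and $B$ such that, under ETH, for no $\gamma>0$ can the following two cases be distinguished in time $2^{O(N^{1-\gamma})}$. The input is a 3CNF formula with $N$ variables, each in at most $B$ clauses. Either it is satisfiable, or every assignment violates at least $\beta N$ clauses.

**Theorem 6.3.** *Assume ETH, and fix a rational $\delta\in(0,1)$ and $\gamma>0$. No algorithm finds an $\epsilon$-optimal placement in time $2^{O(\epsilon^{-2/3+\gamma})}$ times a polynomial in the input size, even when $L=H=4R$ and $k$ is given in unary.*

*Proof.* Take a formula as above with $N$ large. Let $s=\lceil\sqrt N\rceil$ and $n=4Ks$, where $K$ is a large constant. Then $r=\Theta(N^{-1/2})$ and $rs\le1/K$.

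*Step 1: Encoding.* Assign the variables to distinct windows inside $[-\frac1{20},\frac1{20}]^2$. Use $2s$ strips, with at most $s$ variables in each, and put variables that share a clause in different strips. A greedy assignment succeeds because $s>2B$. Identify each variable with the center $z$ of its window.

Set $k=\kappa N$. Encode an assignment by placing $z+rP^+$ if $z$ is true and $z+rP^-$ otherwise. Let $F_0$ be the field that encodes the all-false assignment.

For an arbitrary placement $X$, put $e_W=\langle F_X-F_0\rangle_W$. Let $u_z$ and $u'_z$ be the first term of (6.1) for $\theta=g$ and $\theta=g(1-g)$, respectively. We define one *test* for each variable and each clause:

- The test of variable $z$ has value $\tau=0.01-u'_z$.
- The test of a clause has value $\tau=-1/2$ plus the sum of its literals, where $z$ is read as $u_z$ and its negation as $1-u_z$.

A test uses the windows $W_z$ of its variables. A *plan* $\pi$ consists of tests that use pairwise disjoint sets of strips, together with one window in each remaining strip. It thus selects one window $W_i$ in every strip $i$. Define
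$$V_\pi(X)=\frac1n\Big(\sum_ie_{W_i}+c_1r\sum_{\text{tests of }\pi}\tau\Big)=\frac1n\sum_i\big\langle(1+\omega_i)F_X\big\rangle_{W_i}-t_\pi . \tag{6.3}$$
Each $\omega_i$ is zero or, up to sign, a function from Lemma 6.2. The constant $t_\pi$ does not depend on $X$, and $|t_\pi|=O(N)$. The number of plans is $\Pi=2^{O(\sqrt N\log N)}$.

*Step 2: Satisfiable formulas.* Let $X$ encode a satisfying assignment. Lemma 6.1 gives $e_W=O(Nr^4)=O(r^2)$. The sum in (6.1) is the truth value of $z$ for $\theta=g$, and it is zero for $\theta=g(1-g)$. The error there is at most $\kappa/(K\delta^2)\le0.01$ for large $K$. All tests are therefore nonnegative, and
$$\min_\pi V_\pi(X)\ge-O(r^2). \tag{6.4}$$

*Step 3: Unsatisfiable formulas.* We claim that, for a small constant $c_2>0$ and $\eta=c_2r$, every placement of $k$ monitors satisfies
$$\min_\pi V_\pi(X)\le-\eta . \tag{6.5}$$
Suppose otherwise. Let $m_i$ and $a_i$ be the minimum and the average of $e_W$ in strip $i$. A plan without tests gives $\sum m_i>-n\eta$. The monitors of $F_0$ have their whole ranges inside the rectangle, so $\sum a_i\le0$.

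In each strip, $F_0$ vanishes on at least a quarter of the windows, and $e_W\ge0$ on those windows. Hence $a_i-m_i\ge(-m_i)_+/4$, which yields $\sum(-m_i)_+\le4n\eta$. Since $\sum m_i\le0$ and $\sum e_W\le0$, we obtain
$$\sum_i(m_i)_+\le4n\eta,\qquad\sum_W(e_W)_+\le4n^2\eta . \tag{6.6}$$

The field $F_0$ vanishes above height $1.1$. By (6.6), the integral of $F_X$ over the windows there is at most $64\eta=o(1)$. A monitor above height $1/2$ would contribute a positive constant to that integral. There is thus no such monitor, and (6.1) applies.

Call $z$ *noisy* if $rk_z/\delta^2>0.01$. Since $\sum_zk_z\le sk$, at most $100\kappa N/(K\delta^2)$ variables are noisy. For large $K$, they occur in at most $\beta N/2$ clauses.

Say that a test *fails* if $\tau\le-0.01$. Suppose that $z$ is not noisy and that its test does not fail. Then the sum of $g(1-g)$ in (6.1) is at most $0.02$. Because $\min\{g,1-g\}\le2g(1-g)$, the reading $u_z$ is within $0.05$ of an integer. Set $z$ true if that integer is positive and false otherwise. Set all other variables arbitrarily.

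At least $\beta N/2$ violated clauses have no noisy variable. Each of them either contains a variable whose test fails, or has literal sum at most $0.15$ and so fails its own test. Hence at least $\beta N/(2B)$ tests fail.

By (6.6), at most $2400\,n^2c_2/c_1$ windows have $e_W>c_1r/600$. Each window is used by at most $B+1$ tests, and $n^2=O(N)$. For small $c_2$, at least $\beta N/(4B)$ failed tests therefore avoid all such windows. Each strip is used by at most $(B+1)s$ tests. We can thus greedily choose at least $c_3n$ of these failed tests on disjoint sets of strips, where $c_3>0$ does not depend on $c_2$.

Each chosen test, together with its windows, contributes at most $-c_1r/200$ to $nV_\pi$. In every other strip, select a window attaining $m_i$. By (6.6),
$$V_\pi(X)\le-c_1c_3r/200+4\eta\le-\eta$$
for small $c_2$. This contradiction proves (6.5).

*Step 4: The network.* We realize each plan by a route. For every abscissa $x$ in strip $i$, the function $(1+\omega_i(x,\cdot))/w$ is a probability density on the vertical extent of $W_i$. By (6.3), $V_\pi+t_\pi$ is the mean of $F_X(x,y)$ when $x$ is uniform and $y$ has this density.

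Let $M=N^3$. Divide each strip into $M$ substrips, each substrip into $M$ slots, and each slot into $M$ column intervals, so that $\ell=nM^3$. In slot $j$ of a substrip, the route runs horizontally. Its height is the $j/M$ quantile of the density at the left edge of the substrip. Take $n_r=M\Pi+1$, number the plans, and round the heights of plan $\pi$ to rows congruent to $\pi$ modulo $\Pi$. The routes are then node-disjoint.

Every field $F_X$ is bounded by $O(k)$ and has Lipschitz constant $O(k)$. There are four sources of error: fixing the density within a substrip, using quantiles, rounding heights, and the one arc per slot that changes height. Each alters the mean field by $O(k/M)$. Thus the mean of $F_X(c_e)$ along the route is $V_\pi(X)+t_\pi+o(r)$, uniformly in $X$. The heights and $t_\pi$ can be computed to sufficient accuracy in polynomial time per plan.

Choose $T=\Theta(N)$ with $T\ge|t_\pi|$ for all $\pi$. Set $-\ln v_e$ equal to $\ell(T-t_\pi)$ on the first arc of route $\pi$, and to zero on its other arcs. Set it to $\ell T$ on all remaining arcs. Rounding these values to multiples of $\ln2$ makes the data rational, with $N^{O(1)}$ bits each, at a cost of $O(1)=o(r\ell)$.

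Route $\pi$ now has exposure $\ell(T+V_\pi(X)+o(r))$. By node-disjointness, every other route uses a remaining arc and has exposure at least $\ell T-O(1)$. By (6.4) and (6.5),
$$E^*\ge\ell(T-o(r))\ \text{ in the satisfiable case},\qquad E^*\le\ell(T-\eta+o(r))\ \text{ otherwise}.$$

Take $\epsilon=\eta/(4T)=\Theta(N^{-3/2})$. Evaluating an $\epsilon$-optimal placement distinguishes the two cases. The instance has size $2^{O(\sqrt N\log N)}$, so the supposed algorithm would take time $2^{O(N^{1-3\gamma/2}+\sqrt N\log N)}$. This contradicts ETH. ■

**6.3. Unbounded Areas.** The bound on $A$ in Theorem 5.1 cannot be removed.

**Theorem 6.4.** *Fix a rational $\delta\in(0,1)$ and an integer $C\ge1$. If $A$ is unrestricted, it is NP-hard to distinguish $p^*(k)\le\delta$ from $p^*(Ck)=1$.*

*Proof.* Given nonempty sets $S_1,\dots,S_m\subseteq\{1,\dots,\ell\}$, it is NP-hard to distinguish the existence of a hitting set of size $k$ from the absence of one of size $Ck$ [8].

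Space rows and columns $3R$ apart, and number the rows $-m,\dots,m$. Route $i$ starts in row $i$. On move $j$, it reverses the sign of its row if $j\in S_i$, and otherwise stays in its row. These routes are node-disjoint. Give their arcs factor one, and all other arcs factor $\delta$.

The midpoint in row zero of move $j$ belongs exactly to the routes with $j\in S_i$. Monitors at the midpoints of a hitting set therefore give evasion probability at most $\delta$.

Conversely, a monitor observes at most one midpoint of these routes, and a midpoint outside row zero belongs to only one route. If $Ck$ monitors observe all $m$ routes, choosing one element per monitor thus gives a hitting set of size at most $Ck$. ■

## 7. Conclusion.

In the rectilinear model, integer counts per cell determine the optimal exposure up to an error that does not grow with the number of monitors. When $A$ and $1/\delta$ are bounded, a constant number of extra monitors makes up for the adversary's knowledge of their positions. Under the same bounds and ETH, the time needed for an $\epsilon$-optimal placement is $2^{\epsilon^{-2/3+o(1)}}$, up to polynomial factors.

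We have not optimized the constants, and our bounds need not improve on those of [19] for a handful of monitors. A computational study of (2.2) would therefore be useful. The optimal exponent for Euclidean detection remains open, because Lemma 6.1 relies on the field having creases in only finitely many directions.
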